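# Query-Constructive Disjunction in Linear and Guarded Rules: A Characterization up to Relativization

Claude

*Autonomous unpublished manuscript*

## Abstract

An ontology is query constructive if every disjunction of queries that it entails has an entailed disjunct. Zhang (2021) proved that this property captures when disjunctive tuple-generating dependencies (DTGDs) can be replaced by ordinary ones (TGDs). His translation, however, targets a language with undecidable query answering. We show that no translation into the standard decidable languages exists. Linear DTGDs with auxiliary symbols define a query-constructive ontology for which answering conjunctive queries over a fixed one-fact database is 2EXPTIME-complete. It is therefore not definable by weakly frontier-guarded, sticky, shy or weakly acyclic TGDs.

This follows from a characterization, which holds up to a polynomial-time relativization of the query variables. Among ontologies that are data constructive and closed under constant substitutions, query-constructive linear DTGDs define exactly those that have bounded width and belong to 2EXPTIME. The same is true of query-constructive guarded DTGDs.

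## Introduction

In ontology-mediated query answering (OMQA), domain knowledge is often written as tuple-generating dependencies (TGDs). Unrestricted TGDs make query answering undecidable, so applications rely on fragments. These include linear and guarded TGDs (Calì, Gottlob, and Lukasiewicz 2012), weakly frontier-guarded TGDs (Baget et al. 2011), sticky TGDs (Calì, Gottlob, and Pieris 2012), shy programs (Leone et al. 2012) and weakly acyclic TGDs (Fagin et al. 2005). The linear and guarded fragments stay decidable when rule heads may contain disjunction (Bárány, Gottlob, and Otto 2014; Bourhis et al. 2016).

These languages can be compared by their *program expressive power* (Arenas, Gottlob, and Pieris 2014), that is, by the sets of database-query pairs that they define. Zhang (2021) obtained two characterizations that are relevant here. First, an ontology defined by disjunctive TGDs (DTGDs) is definable by TGDs iff it admits *query constructivity*. Second, definability by linear TGDs is described by *data constructivity* together with a tree-automata condition on the entailed queries.

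The first result removes disjunction whenever no query can detect it. To use it when choosing a language, one needs to know whether the removal can be carried out inside the decidable languages. There is reason to expect so. A query-constructive guarded ontology has a tree-like model that answers all queries correctly, and its tree-like models are described by a finite automaton. If a correct model could always be chosen regular, the entailed queries would have the kind of finite-state description that appears in the second result.

We show that this expectation fails as badly as the complexity of guarded reasoning allows. There are three contributions, all for rule sets that may use auxiliary symbols outside the data and query schemas.

1. We characterize query-constructive linear and guarded DTGDs up to a polynomial-time relativization of the query variables. Among data-constructive ontologies closed under constant substitutions, they define precisely those of bounded width in 2EXPTIME (Theorem 3). No automata condition remains.
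2. We obtain a query-constructive set of linear DTGDs whose query complexity is 2EXPTIME-complete. None of the disjunction-free fragments listed above defines its ontology (Theorem 10 and Corollary 11). These statements involve no relativization and no complexity assumption.
3. We prove that it is undecidable whether a query-constructive set of linear DTGDs can be replaced by linear TGDs. When it can, the size of the replacement has no computable bound (Theorem 12).

The usual way to compute with disjunction is to let a model guess a computation and let a query search for errors. But queries can then also observe the guesses, which threatens query constructivity. We hide the guesses by arranging the computation in levels. Level $n$ works in space $2^n$ and builds, in advance, every piece of structure that a correct step of level $n+1$ could expose. Correct steps then reveal nothing new, while the first incorrect step makes a model satisfy everything that the later levels would have produced.

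## Preliminaries

### Instances and Queries

All schemas are finite. An *instance* is a set of facts over constants and nulls. A *database* $D$ is a finite nonempty instance without nulls, and $adom(D)$ is its set of constants. Homomorphisms fix constants unless stated otherwise.

We write CQ, BCQ and UCQ for conjunctive queries, Boolean CQs and unions of CQs. For a BCQ $q$, the instance $[q]$ consists of its atoms, with variables read as nulls. The *treewidth* of an instance is that of the graph on its nulls in which two nulls are adjacent if they share a fact. The treewidth of $q$ is that of $[q]$. A query posed to $D$ may use only constants from $adom(D)$.

### Existential Rule Languages

A *DTGD* is a constant-free rule
$$\phi(\mathbf x,\mathbf y)\rightarrow\exists\mathbf z\,(\psi_1(\mathbf x,\mathbf z)\vee\dots\vee\psi_r(\mathbf x,\mathbf z)),$$
where $\phi$ and the $\psi_i$ are conjunctions of relational atoms. It is a *TGD* if $r=1$. It is *linear* if $\phi$ is one atom, and *guarded* if one atom of $\phi$ contains all variables of $\phi$. We use the following known facts.

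**Theorem 1** (Bárány, Gottlob, and Otto 2014; Bourhis et al. 2016). *Given a database $D$, a finite set $\Sigma$ of guarded DTGDs and a Boolean UCQ $q$, whether $D\cup\Sigma\vDash q$ is decidable in 2EXPTIME. Moreover, for each such $\Sigma$ there is a number $k$ such that, for every one-fact database $D$, every model of $D\cup\Sigma$ receives a homomorphism from a model of treewidth at most $k$.*

### OMQA-ontologies

We follow Zhang, Zhang, and You (2016) and Zhang (2021). Fix disjoint schemas $\mathscr D$ and $\mathscr Q$. An *OMQA[CQ]-ontology* $O$ is a set of pairs $(D,q)$, consisting of a $\mathscr D$-database and a $\mathscr Q$-BCQ, that is closed under:

- conjunction and implication of queries;
- injective homomorphisms of databases that fix the constants of the query (other constants may move);
- renaming of constants.

Let $O(D)=\{q:(D,q)\in O\}$. A rule set $\Sigma$ *defines* $O$ if $O(D)$ consists of the $\mathscr Q$-BCQs entailed by $D\cup\Sigma$, for every $D$. The set $\Sigma$ may use symbols outside $\mathscr D\cup\mathscr Q$.

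We call $\Sigma$ *query constructive over* $(\mathscr D,\mathscr Q)$ if, for all $\mathscr D$-databases $D$ and Boolean $\mathscr Q$-UCQs $p,q$,
$$D\cup\Sigma\vDash p\vee q\quad\text{implies}\quad D\cup\Sigma\vDash p\ \text{ or }\ D\cup\Sigma\vDash q.$$

The ontology $O$ is *closed under constant substitutions* if $(D,q)\in O$ implies $(\tau(D),\tau(q))\in O$ for every map $\tau$ on constants.

A query $q\in O(D)$ is *prime* if it is not equivalent to a conjunction of two proper subqueries, and replacing one or more of its variables by constants never yields a member of $O(D)$. The ontology is *data constructive* if every prime member of $O(D\cup D')$ belongs to $O(D)$ or to $O(D')$. We need one consequence, which is implicit in Zhang (2021) and proved in the appendix.

**Lemma 2.** *Let $O$ be data constructive, and let $q\in O(D)$ have at most $m$ variables. Then $q$ is implied by a conjunction of BCQs, each of which has at most $m$ variables and belongs to $O(\{\beta\})$ for some $\beta\in D$.*

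## Linear and Guarded DTGDs

### Characterization

An ontology $O$ has *bounded width* if there is a number $k_0$ such that, for every one-fact database $D$, each member of $O(D)$ is implied by a member of $O(D)$ of treewidth at most $k_0$.

Let $\pi(v)$ be a CQ with one free variable. The *relativization* $q^\pi$ of a BCQ $q$ adds the conjunct $\pi(v)$ for each variable $v$ of $q$. We say that $\Sigma$ *constructively defines $O$ up to relativization* if there are a schema $\mathscr Q'\supseteq\mathscr Q$ disjoint from $\mathscr D$, and constant-free $\mathscr Q'$-CQs $\pi_0(v),\pi_1(v),\dots$, such that:

- $\pi_m$ is computable in time polynomial in $m$;
- for every $D$ and every $\mathscr Q$-BCQ $q$ with at most $m$ variables, $q\in O(D)$ iff $D\cup\Sigma\vDash q^{\pi_m}$;
- $\Sigma$ is query constructive over $(\mathscr D,\mathscr Q')$.

The last condition concerns all $\mathscr Q'$-queries, whether or not they are relativized.

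**Theorem 3.** *Let $O$ be an OMQA[CQ]-ontology that is data constructive and closed under constant substitutions. The following are equivalent:*

1. *Some finite set of linear DTGDs constructively defines $O$ up to relativization.*
2. *Some finite set of guarded DTGDs constructively defines $O$ up to relativization.*
3. *$O$ has bounded width and belongs to 2EXPTIME.*

*Proof of $1\Rightarrow2\Rightarrow3$.* Linear rules are guarded. So assume that a guarded set $\Sigma$ is as in Statement 2. Membership of $O$ in 2EXPTIME follows from Theorem 1.

Let $k$ be the bound for $\Sigma$ in Theorem 1. Let $D$ have one fact, and let $q\in O(D)$ have $m$ variables. Every model of $D\cup\Sigma$ of treewidth at most $k$ has a match of $q^{\pi_m}$. In $q$, identify the variables that the match sends to the same null, and replace those sent to constants by their values. The resulting BCQ $p$ implies $q$, has at most $m$ variables and has treewidth at most $k$. The model satisfies $p^{\pi_m}$.

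Only finitely many such $p$ arise. By Theorem 1, the disjunction of the queries $p^{\pi_m}$ is entailed by $D\cup\Sigma$. By query constructivity one of them is entailed, and the corresponding $p$ belongs to $O(D)$. ∎

The rest of this section proves $3\Rightarrow1$. Fix $O$ as in Statement 3, with width bound $k_0$. Let $\mathscr Q'$ extend $\mathscr Q$ by a fresh unary symbol $\mathit{Start}$ and fresh binary symbols $\mathit{Lt},\mathit{Rt},P,K,\mathit{In}$.

### Comparators

We first build a gadget in which a short query detects whether two sets of addresses intersect. It adapts the idea of comparing addresses by one query path per bit (Lutz 2008).

A *half* has the elements $(u,j)$, where $u\in\{0,1\}^*$ and $j\in\{0,1,\circ\}$. For all $u$, $j$ and $b\in\{0,1\}$, it has the facts
$$P\big((ub,j),(u,j)\big),\qquad K\big((ub,\circ),(u,b)\big).$$
Thus $K$ picks up an address bit and $P$ carries it towards the root. The *root* is the triple of elements $(\varepsilon,j)$.

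A *left half* with anchor $a$ and marks $S\subseteq\{0,1\}^*$ also has the facts $\mathit{Lt}(a,(u,\circ))$ for $u\in S$. A *right half* with anchor $t$ and marks $Z$ instead has the facts $\mathit{Rt}(t,(u,\circ))$ for $u\in Z$. The *comparator* $\mathrm{Cmp}_{S,Z}(a,t)$ consists of these two halves, which share their root and are otherwise disjoint. Put
$$V_S(a,t)=\mathrm{Cmp}_{S,\ \{0,1\}^*\setminus S}(a,t).$$

For $n\ge1$, the *link* $E_n(a,a')$ has the facts $\mathit{Lt}(a,y)$ and $\mathit{Rt}(a',z)$. For each $i=1,\dots,n$, it also has two directed paths, one from $y$ and one from $z$, to a common endpoint $r_i$. Both paths are labeled
$$P^{i-1}KP^{n-i}.$$
All elements other than $a,a'$ are fresh. We read a link both as an instance and as a CQ with free variables $a,a'$.

**Lemma 4.** *Let $n\ge1$ and $S\subseteq\{0,1\}^n$. There is a homomorphism from $E_n(a,t)$ to $\mathrm{Cmp}_{S,Z}(a,t)$ fixing $a$ and $t$ iff $S\cap Z\neq\emptyset$.*

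*Proof.* If $|w|=n$, exactly one path labeled $P^{i-1}KP^{n-i}$ starts at $(w,\circ)$. It ends at $(\varepsilon,w_{n-i+1})$. For $w\in S\cap Z$, we can therefore send $y$ and $z$ to the left and right copies of $(w,\circ)$.

Conversely, a homomorphism sends $y$ to the left copy of $(w,\circ)$ for some $w\in S$, and $z$ to the right copy of $(w',\circ)$ for some $w'\in Z$. The paths from $y$ end in the root, so those from $z$ do too. Each edge shortens the address by one, so $|w'|=n$. The $n$ common endpoints show that $w$ and $w'$ agree in every bit. ∎

### The Intended Universal Model

Up to renaming of constants, there are finitely many $\mathscr D$-facts. Choose one representative $\alpha$ of each, and let $\mathbf c$ list the distinct constants of $\alpha$.

Recall that 2EXPTIME equals alternating exponential space (Chandra, Kozen, and Stockmeyer 1981). A BCQ with $m$ variables, constants from $\mathbf c$ and no repeated atoms has size polynomial in $m+2$. Hence we can fix $d\ge2$ with the following property: for every $\alpha$, membership and nonmembership of such a BCQ in $O(\{\alpha\})$ are decided by always-halting alternating machines in space $2^{(m+2)^d}$.

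Let $F_n$ be the set of $p\in O(\{\alpha\})$ of treewidth at most $k_0$ whose number $m$ of variables satisfies $(m+2)^d\le n$. It is finite up to renaming of variables.

The instance $U_\alpha$ has distinguished nulls $t,s_1,s_2,\dots$ and consists of the following parts. Different parts share only constants and distinguished nulls.

- **The base.** It contains $\mathit{Start}(s_1)$ and all ground atoms in $O(\{\alpha\})$.
- **The sink.** It contains every $\mathscr Q$-fact over $t,\mathbf c$ in which $t$ occurs. It also contains loops on $t$ for $\mathit{Lt},\mathit{Rt},P,K,\mathit{In}$, and the facts $\mathit{In}(t,c)$ for $c\in\mathbf c$.
- **The $n$-th mask**, for $n\ge1$. It contains $V_S(s_n,t)$ for every $S\subseteq\{0,1\}^n$.
- **The $n$-th link**, for $n\ge1$. This is $E_n(s_n,s_{n+1})$.
- **The $n$-th floor**, for $n\ge1$. It contains a fresh copy of $[p]$ for each $p\in F_n$. It also contains $\mathit{In}(s_{n+1},v)$ whenever $v$ is in $\mathbf c$ or is a null of one of these copies.

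For a database $D$, let $U(D)$ contain a copy of $\tau(U_\alpha)$, with fresh nulls, for each representative $\alpha$ and each map $\tau$ on its constants with $\tau(\alpha)\in D$. Define
$$\chi_n(v)=\exists a_1\dots a_{n+1}\Big(\mathit{Start}(a_1)\wedge\bigwedge_{j=1}^nE_j(a_j,a_{j+1})\wedge\mathit{In}(a_{n+1},v)\Big),$$
and put $\pi_m=\chi_{(m+2)^d}$. This query is computable in time polynomial in $m$.

**Lemma 5.** *If the $\mathscr Q$-BCQ $q$ has at most $m$ variables, then $q\in O(D)$ iff $U(D)\models q^{\pi_m}$.*

*Proof.* Let $n=(m+2)^d$ and consider a match of $\chi_n$ in $U(D)$. It sends $a_1$ to the null $s_1$ of some copy. Suppose it sends $a_j$ to $s_j$.

The internal variables of $E_j$ are connected by $P$- and $K$-atoms. So they all go into the $j$-th link, or all into one comparator $V_S$ of the $j$-th mask. In the second case $a_{j+1}$ must go to $t$, contradicting Lemma 4. In the first case $a_{j+1}$ must go to $s_{j+1}$.

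By induction, $\chi_n$ holds exactly of the constants of $D$ and of the nulls in the copies of $[p]$ on the $n$-th floors. Therefore $U(D)\models q^{\pi_m}$ iff $q$ follows from the queries $\tau(p)$, where $\tau(\alpha)\in D$ and $p$ is in the set $F_n$ for $\alpha$ or is a ground atom in $O(\{\alpha\})$.

All these queries belong to $O(D)$, by closure under constant substitutions and under inclusion of databases. So if $q$ follows from them, then $q\in O(D)$.

Conversely, let $q\in O(D)$. By Lemma 2 and constant renaming, $q$ follows from queries $\tau(q')$, where $\tau(\alpha)\in D$ and $q'\in O(\{\alpha\})$ has at most $m$ variables. By bounded width, $q'$ maps homomorphically into a member of $O(\{\alpha\})$ of treewidth at most $k_0$. Its image $p$ is a subquery of that member, has at most $m$ variables and implies $q'$. Hence $p\in F_n$, as required. ∎

It remains to show that linear DTGDs can force the facts of $U(D)$ without entailing anything more.

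**Proposition 6.** *There is a finite set $\Sigma$ of linear DTGDs such that, for all $\mathscr D$-databases $D$ and Boolean $\mathscr Q'$-UCQs $q$, we have $D\cup\Sigma\vDash q$ iff $U(D)\models q$.*

We construct rules for each representative $\alpha$, with separate auxiliary symbols, and take their union. Fix $\alpha$ for the next two subsections.

### A Machine That Describes the Next Level

We describe finite instances by programs with $k$ registers, where $k$ is a constant. An *instruction* is a triple $(\Phi,J_0,J_1)$. Here $J_0,J_1\subseteq\{1,\dots,k\}$, and $\Phi$ is a set of $\mathscr Q'$-atoms over the registers and the parameters $s,s',\mathbf c$.

Instructions placed on a binary tree are executed from the top down. The registers of the root hold fresh nulls. A node $u$ adds the facts $\Phi$ for its register contents. Its child $ub$ inherits the registers in $J_b$ and receives fresh nulls in the others.

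We use an alternating Turing machine $M$ whose tape has $2^n$ cells, indexed by $\{0,1\}^n$ in lexicographic order. A configuration is a map $C:\{0,1\}^n\to\Lambda$ for a finite alphabet $\Lambda$, with the state recorded in the scanned cell. The initial configuration $\iota_n$ has a fixed letter in its first cell, another fixed letter in its last cell, and blanks elsewhere. Universal configurations have two successors, and all computations from $\iota_n$ halt.

A *move* is a triple $(C,C_1,C_2)$ such that one of the following holds:

- $C$ is universal and $C_1,C_2$ are its successors;
- $C$ is existential and $C_1=C_2$ is one of its successors;
- $C$ is accepting and $C=C_1=C_2$.

An *$n$-run* is an infinite binary tree of configurations with root $\iota_n$, in which each node forms a move with its children. In other words, it is an accepting computation tree whose leaves are repeated forever.

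Each letter $\lambda\in\Lambda$ includes a set $B(\lambda)\subseteq\{0,1\}$ and an instruction $op(\lambda)$. Each state, and thus each configuration, has one of four *kinds*: plain, mask, print or next.

- A mask configuration $C$ *announces* the set $\{ub:u\in\{0,1\}^n,\ b\in B(C(u))\}$.
- A print configuration $C$ *prints* the instance obtained by executing, at each $u\in\{0,1\}^{<n}$, the instruction $op(C(u10^{n-|u|-1}))$.

For $p\in F_n$, let $p^+$ be $[p]$ together with $\mathit{In}(s',v)$ for each null $v$ of $[p]$.

**Lemma 7.** *The number $k$ and the machine $M$ can be chosen so that, for every $n\ge1$, an $n$-run exists, and every $n$-run has these properties:*

1. *The announced sets are exactly the subsets of $\{0,1\}^{n+1}$.*
2. *Up to renaming of fresh nulls, the printed instances are exactly $E_n(s,s')$ and the instances $p^+$ for $p\in F_n$.*
3. *A configuration of kind next occurs.*

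The proof is in the appendix. Property 1 is what lets the construction continue from one level to the next. Announcing a subset of $\{0,1\}^{n+1}$ takes only two bits per cell, however large $\Lambda$ is. A configuration of level $n+1$ will be represented by $|\Lambda|$ such subsets, each in its own comparator.

### The Rules

The rules will guess runs without knowing $n$. For each kind $\kappa$, the moves $(C,C_1,C_2)$ with $C$ of kind $\kappa$ can be recognized by a finite automaton $\mathcal A_\kappa$ that reads the three configurations in parallel. We take it nondeterministic, with one initial state and one final state.

A *$\kappa$-frame* is a labeling of the tree $\{0,1\}^*$ that meets the following conditions.

1. Each node is *inner*, a *cell* or *void*. The root is inner. Children of inner nodes are inner nodes or cells. All other children are void.
2. Each cell carries a triple $(\lambda,\lambda_1,\lambda_2)\in\Lambda^3$. We call $\lambda$ its *input letter*.
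3. Each nonvoid node carries a pair of states of $\mathcal A_\kappa$. The root carries the initial and the final state. The children of an inner node with $(e,e')$ carry $(e,e'')$ and $(e'',e')$ for some $e''$. At a cell with $(e,e')$, the triple labels a transition from $e$ to $e'$.
4. Each nonvoid node carries an instruction. At a cell it is $op(\lambda)$ for the input letter $\lambda$. At an inner node it equals the instruction carried by the left child.
5. Each node records whether it lies in $0^*$ and whether it lies in $1^*$. A child of a cell also records its own last bit and the input letter of its parent.

There are finitely many labels. Apart from the conditions on the root, each condition concerns only a node and its children. Every label admits a legal pair of labels for the children.

A frame is *$n$-perfect* if its cells are exactly the nodes in $\{0,1\}^n$. The cells of such a frame spell a word accepted by $\mathcal A_\kappa$. Conversely, every move of kind $\kappa$ on $2^n$ cells is spelled by an $n$-perfect $\kappa$-frame.

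A *port* $\rho$ consists of a triple $\rho_\lambda$ of elements for each $\lambda\in\Lambda$. Let $f$ be a partial map from $\{0,1\}^*$ to $\Lambda$. To *write $f$ on $\rho$ at $a$* is to create, for each $\lambda$, a left half with root $\rho_\lambda$, anchor $a$ and marks $f^{-1}(\lambda)$.

An auxiliary atom $\mathit{Step}(s,s',t,\mathbf c,\rho)$ chooses a kind $\kappa$ and a $\kappa$-frame, and then does the following.

- **(S1)** For each $\lambda$, it creates a right half with root $\rho_\lambda$ and anchor $t$. The marks are all nodes that are *not* cells with input letter $\lambda$.
- **(S2)** For $i=1,2$, it creates a fresh port $\rho^i$ and the atom $\mathit{Step}(s,s',t,\mathbf c,\rho^i)$. On $\rho^i$ at $s$, it writes the map sending each cell to its letter $\lambda_i$.
- **(S3)** If $\kappa$ is mask, it creates a fresh $V_S(s',t)$. Here $S$ consists of all $ub$ such that $u$ is a cell whose input letter $\lambda$ satisfies $b\in B(\lambda)$.
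- **(S4)** If $\kappa$ is print, each inner node $u$ executes the instruction carried by $u1$.
- **(S5)** If $\kappa$ is next, it creates a fresh port $\rho'$ and the atom $\mathit{Level}(s',t,\mathbf c,\rho')$. On $\rho'$ at $s'$, it writes a map defined on the children of cells. A child in $0^*$ gets the first letter of an initial configuration, a child in $1^*$ gets the last letter, and all others get the blank.

In an $n$-perfect frame, the instruction carried by $u1$ comes from the cell $u10^{n-|u|-1}$. So (S4) agrees with the definition of printing, and (S5) writes $\iota_{n+1}$.

This behavior is implemented by finitely many linear DTGDs. Write $\mathbf g$ for $(s,s',t,\mathbf c)$. A frame node owns a tuple $\mathbf e$ of bounded length, consisting of its three elements in each half being created and its $k$ registers. For each kind $\kappa$ and label $\ell$, take the rule
$$\mathit{Node}_{\kappa,\ell}(\mathbf g,\mathbf e)\rightarrow\bigvee_{(\ell_0,\ell_1)}\exists\mathbf z\,\big(\theta\wedge\mathit{Node}_{\kappa,\ell_0}(\mathbf g,\mathbf e_0)\wedge\mathit{Node}_{\kappa,\ell_1}(\mathbf g,\mathbf e_1)\big).$$
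The disjunction ranges over the legal pairs of child labels. The tuples $\mathbf e_0,\mathbf e_1$ consist of distinct variables from $\mathbf z$, except for inherited registers. The conjunction $\theta$ contains the $P$- and $K$-atoms from the children to the node, the marks of the node, and the atoms it prints. All of this is determined by $\kappa,\ell,\ell_0,\ell_1$.

The rule for $\mathit{Step}$ has one disjunct for each kind and root label. That disjunct creates the fresh roots and registers, the $\mathit{Node}$-atom of the frame root, and the $\mathit{Step}$- and $\mathit{Level}$-atoms required by (S2) and (S5). We also take the rule
$$\mathit{Level}(s,t,\mathbf c,\rho)\rightarrow\exists s'\Big(\mathit{Step}(s,s',t,\mathbf c,\rho)\wedge\bigwedge_{c\in\mathbf c}\mathit{In}(s',c)\Big).$$
In all rules, $\mathbf c$ is read as a tuple of variables.

Finally, a start rule with body $\alpha$ creates $s_1$, $t$ and a port $\rho$. It produces the base, the sink and the first mask, writes $\iota_1$ on $\rho$ at $s_1$, and adds $\mathit{Level}(s_1,t,\mathbf c,\rho)$. The finitely many halves needed here have finite or cofinite sets of marks. The start rule creates a finite top part of each, below which all nodes are marked alike, and recursive linear TGDs create the rest.

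Let $\Sigma$ be the set of all these rules, for all representatives $\alpha$.

### Correctness

**Lemma 8.** *There is a homomorphism from $U(D)$ to every model $I$ of $D\cup\Sigma$.*

*Proof.* The copies in $U(D)$ share only constants, so it suffices to map one copy $\tau(U_\alpha)$. We use the names $t,s_1,s_2,\dots$ also for their images, and write $\mathbf c$ for $\tau(\mathbf c)$.

By following disjuncts that hold in $I$, each $\mathit{Step}$-fact of $I$ yields a kind, a frame, and a homomorphic image in $I$ of everything created by (S1)–(S5). Say that a port *holds $C$ at $a$* if $I$ contains a homomorphic image of the halves obtained by writing $C$ on it at $a$, with the port and $a$ fixed.

We extend the homomorphism level by level. At the beginning of level $n$, the following hold:

- the base, the sink, the masks $1,\dots,n$, and the links and floors $1,\dots,n-1$ have been mapped;
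- $I$ contains a fact $\mathit{Level}(s_n,t,\mathbf c,\rho)$, where $\rho$ holds $\iota_n$ at $s_n$.

The start rule gives this for $n=1$. At level $n$, the rule for $\mathit{Level}$ gives an element $s'$ and a $\mathit{Step}$-fact. Using (S2), unfold this fact into an infinite binary tree of steps.

Consider a step whose port holds a configuration $C:\{0,1\}^n\to\Lambda$ at $s_n$. Call the step *faulty* if some $w\in\{0,1\}^n$ is not a cell with input letter $C(w)$. If the step is not faulty, its frame is $n$-perfect, because no cell lies below another. The frame therefore spells a move $(C,C_1,C_2)$, and the two new ports hold $C_1$ and $C_2$ at $s_n$. Proceeding from the root, we either reach a faulty step or obtain an $n$-run.

*Suppose we reach a faulty step.* Let $w$ witness the fault and let $\lambda=C(w)$. Both the left half on $\rho_\lambda$ and the right half from (S1) mark $w$. By Lemma 4, $I$ satisfies $E_n(s_n,t)$. Use this match to map the $n$-th link, sending $s_{n+1}$ to $t$.

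Send every remaining null to $t$ as well. The remaining facts belong to the floors from $n$ onwards, or to the masks and links from $n+1$ onwards. All their nulls now go to $t$. Each such fact thus becomes a fact of the sink, unless it is ground, in which case it belongs to the base. The homomorphism is complete.

*Suppose we obtain an $n$-run.* Send $s_{n+1}$ to $s'$. By Lemma 7, the steps of the run supply images of the $(n+1)$-st mask, the $n$-th link and all $p^+$ with $p\in F_n$. The rule for $\mathit{Level}$ supplied the facts $\mathit{In}(s',c)$. A step of kind next gives a $\mathit{Level}$-fact whose port holds $\iota_{n+1}$ at $s'$. So we can continue with level $n+1$.

If no faulty step is ever reached, the union of the partial maps is the required homomorphism. ∎

**Lemma 9.** *Some model of $D\cup\Sigma$ has a $\mathscr Q'$-part that maps homomorphically to $U(D)$.*

*Proof.* Fix an $n$-run for each representative $\alpha$ and each $n$. Starting from $D$, satisfy all rules using fresh nulls. Expand each $\mathit{Level}$-fact of level $n$ according to the chosen $n$-run, using $n$-perfect frames. The resulting instance is a model of $D\cup\Sigma$.

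Consider the part generated by one application of a start rule. We map it to the corresponding copy $\tau(U_\alpha)$. Map $s_1$ and $t$ to their namesakes, and map every $s'$ created by a $\mathit{Level}$-fact of level $n$ to $s_{n+1}$. The facts from the start rule outside its port, from the rule for $\mathit{Level}$, and from (S3) and (S4) all have counterparts in $\tau(U_\alpha)$, by construction and Lemma 7.

Only the halves attached to ports remain. Each port is written once and read by exactly one step. If it holds $C$ at level $n$, the two halves on $\rho_\lambda$ form a copy of $V_S$ with $S=C^{-1}(\lambda)\subseteq\{0,1\}^n$. In the $\mathscr Q'$-part, this copy meets the other facts only at its two anchors. So it maps to the comparator $V_S(s_n,t)$ in the $n$-th mask. ∎

UCQs are preserved under homomorphisms, so Lemmas 8 and 9 prove Proposition 6.

*Proof of $3\Rightarrow1$ in Theorem 3.* Take $\Sigma$ from Proposition 6. A disjunction that holds in the instance $U(D)$ has a disjunct that holds there. Hence $\Sigma$ is query constructive over $(\mathscr D,\mathscr Q')$. Lemma 5 gives the required equivalence for the queries $\pi_m$. ∎

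## Decidable Classes of TGDs

We now turn to ordinary definability, without relativization.

### Disjunction Cannot Be Removed

**Theorem 10.** *There are schemas $\mathscr D=\{A\}$, with $A$ unary, and $\mathscr Q'$, and a finite set $\Sigma$ of linear DTGDs, such that:*

1. *$\Sigma$ is query constructive over $(\mathscr D,\mathscr Q')$;*
2. *deciding $\{A(c)\}\cup\Sigma\vDash q$ for a given $\mathscr Q'$-BCQ $q$ is 2EXPTIME-complete.*

*Proof.* Let $L\subseteq\{0,1\}^*$ belong to 2EXPTIME. Let $\mathscr Q$ have one binary symbol for each of the letters $\triangleright,0,1,\triangleleft$. Call a nonempty word *allowed* if it equals $\triangleright x\triangleleft$ for some $x\in L$, or is a proper factor of $\triangleright x\triangleleft$ for some $x\in\{0,1\}^*$.

Let $W_L$ be the disjoint union of directed paths, built on nulls, that spell the allowed words. For every $D$, let $O_L(D)$ be the set of BCQs true in $W_L$. This is an OMQA[CQ]-ontology of bounded width. Its queries contain no constants and $O_L(D)$ does not depend on $D$, so it is data constructive and closed under constant substitutions.

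Nonempty factors of allowed words are allowed. Hence a BCQ with $m$ variables holds in $W_L$ iff each of its connected components maps to an allowed path with at most $m$ vertices. Trying all such paths shows that $O_L$ is in 2EXPTIME.

Apply Theorem 3 to $O_L$. If $q_x$ is the path query spelling $\triangleright x\triangleleft$, then
$$x\in L\quad\text{iff}\quad\{A(c)\}\cup\Sigma\vDash q_x^{\pi_{|x|+3}}.$$
This is a polynomial-time reduction. Choosing $L$ to be 2EXPTIME-complete gives hardness, and Theorem 1 gives membership. ∎

Let $O^\ast$ be the ontology that this set $\Sigma$ defines over $(\mathscr D,\mathscr Q')$. By Zhang's (2021) elimination theorem, some finite set of TGDs defines $O^\ast$.

**Corollary 11.** *No finite set of TGDs defining $O^\ast$ is weakly frontier-guarded, sticky or shy, or has a finite universal model over $\{A(c)\}$. In particular, $O^\ast$ is not definable by linear, guarded, frontier-guarded, weakly guarded or weakly acyclic TGDs.*

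*Proof.* With the rules and the database fixed, BCQ entailment is in NP for weakly frontier-guarded TGDs (Rudolph et al. 2014). It is also in NP when there is a finite universal model. It is in EXPTIME for sticky TGDs (Calì, Gottlob, and Pieris 2012) and for shy programs (Leone et al. 2012). By the time hierarchy theorem, no 2EXPTIME-hard problem is in EXPTIME. ∎

The data play no part in this separation. Here $U(D)$ is a disjoint union of copies of one instance, one for each constant. So the answer to a query is the same on all databases that contain its constants.

The ontologies $O_L$ also show that relativization cannot be dropped from Theorem 3. The algorithm in Theorem 1 has one fixed doubly exponential time bound. By the time hierarchy theorem, some $L$ in 2EXPTIME exceeds that bound even after a quadratic increase in input length. No finite set of guarded DTGDs defines $O_L$ itself for such an $L$.

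### Recognizing Removability

**Theorem 12.** *From a Turing machine $T$, one can compute a finite set $\Sigma_T$ of linear DTGDs, query constructive over $(\mathscr D,\mathscr Q')$, with the following properties. If $T$ halts on the empty input, the ontology of $\Sigma_T$ is definable by linear TGDs. Otherwise it is $O^\ast$.*

*Consequently, definability by linear TGDs, and likewise by guarded TGDs, is undecidable for sets of linear DTGDs promised to be query constructive. When a linear TGD definition exists, no computable function of the input size bounds the size of the smallest one.*

*Proof.* Modify the machine $M$ used for Theorem 10. On $2^n$ cells, it enters a state of kind next only if $T$ has not halted within $n$ steps. The resulting rules $\Sigma_T$ are computable from $T$. If $T$ does not halt, Lemma 7 still holds, and $\Sigma_T$ is query constructive and defines $O^\ast$.

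Otherwise, let $N$ be the first level at which the state of kind next is omitted. Truncate $U_\alpha$ by keeping the base, the sink, the links and floors up to $N$, and the masks up to $N+1$. Lemmas 8 and 9 hold for the truncated instance with the same proofs, the induction now ending after level $N$. So $\Sigma_T$ is again query constructive.

The truncated instance consists of finitely many facts and finitely many halves with finite or cofinite sets of marks. As in the start rule, linear TGDs can generate a copy of it from each fact $A(c)$. These TGDs define the same ontology. Undecidability now follows from Corollary 11.

Suppose a computable size bound existed. Up to renaming, only finitely many sets of linear TGDs would lie within the bound for $\Sigma_T$. Then $T$ would fail to halt iff each of them disagreed with $\Sigma_T$ on some database-query pair. By Theorem 1 this condition is recursively enumerable, which is impossible. ∎

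### The Role of Auxiliary Symbols

The relations $\mathit{Step}$, $\mathit{Level}$ and $\mathit{Node}$ cannot occur in a database. If query constructivity is required for databases over such relations as well, disjunction is easy to remove.

**Proposition 13.** *Let $\Sigma$ be a finite set of linear DTGDs whose bodies are $\mathscr D$-atoms without repeated variables. If $\Sigma$ is query constructive over $(\mathscr D,\mathscr Q)$, then one disjunct can be kept in each rule so that the resulting TGDs define the same ontology.*

*Proof.* Consider a rule with body $N(\mathbf x)$, and regard $\mathbf x$ as distinct constants. Some disjunct $\exists\mathbf z\,\psi_i$ can be added to $\{N(\mathbf x)\}\cup\Sigma$ without entailing a new $\mathscr Q$-BCQ. Otherwise each disjunct would entail a new query $q_i$. Then $\{N(\mathbf x)\}\cup\Sigma$ would entail $\bigvee_iq_i$ but no $q_i$.

Let $\Sigma'$ keep such a disjunct in every rule. Clearly $\Sigma'\vDash\Sigma$. Let $q_{N,h}(\mathbf x)$ be the existentially quantified conjunction of the $\mathscr Q$-atoms in the depth-$h$ unfolding of $N(\mathbf x)$ by $\Sigma'$. We show by induction on $h$ that
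$$\Sigma\vDash N(\mathbf x)\rightarrow q_{N,h}(\mathbf x).$$
For $h=0$ the conjunction is empty. For $h+1$, consider a rule with body $N(\mathbf x)$. By the induction hypothesis, its kept disjunct and $\Sigma$ entail the part of $q_{N,h+1}$ that this rule contributes. By the choice of the disjunct, $\{N(\mathbf x)\}\cup\Sigma$ entails that part too.

The unfoldings of the facts of $D$ together form a model of $D\cup\Sigma'$. So every $\mathscr Q$-BCQ entailed by $D\cup\Sigma'$ is entailed by $D\cup\Sigma$. ∎

## Conclusion and Related Work

For data-constructive ontologies closed under constant substitutions, we have determined the program expressive power of query-constructive linear and guarded DTGDs up to relativization. Bounded width and membership in 2EXPTIME are the only restrictions. Query constructivity thus suffices to remove disjunction in unrestricted TGDs, but not in their standard decidable fragments. We have not characterized these disjunctive languages without relativization. Our construction also uses models of treewidth greater than one, so it does not cover description logics with tree models.

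The closest earlier work, besides Zhang (2021), concerns *materializability*, the description-logic counterpart of query constructivity (Lutz and Wolter 2017). Hernich et al. (2018) determined, for several logics and quantifier depths, when tractable query evaluation implies rewritability into a Horn ontology. Lutz and Wolter showed that materializable ontologies can be coNP-hard in data complexity. Such hardness does not by itself exclude weakly guarded TGDs, whose data complexity is EXPTIME. Our separation comes from the queries entailed by a single fact and applies to that language as well.

Bourhis et al. (2016) proved 2EXPTIME-hardness for fixed sets of linear DTGDs, with no requirement of query constructivity. Guessing alternating computations and finding their errors by a query are techniques from that line of work, including Lutz (2008). The sink is a variant of the critical instance of Marnette (2009). What we add is the arrangement of masks and links that makes the correct computation map into every incorrect one. Related undecidability results concern query inseparability for $\mathcal{ALC}$ (Botoeva et al. 2019) and conservative extensions of linear TGDs (Jung, Lutz, and Marcinkowski 2022). They compare two given ontologies, whereas Theorem 12 concerns the existence of a disjunction-free definition.

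## Appendix: Detailed Proofs

### Proof of Lemma 2

Suppose $q\in O(D)$ is not prime. Then we can replace it by a member of $O(D)$ obtained by substituting constants for variables, or by two proper subqueries whose conjunction is equivalent to it. The subqueries belong to $O(D)$ by closure under implication. Each new query has no more variables than $q$, and has a smaller total number of variables and atoms. Repeating this gives finitely many prime members of $O(D)$ whose conjunction implies $q$.

Let $p$ be one of them. If $D$ has more than one fact, split it into two smaller databases. Data constructivity gives $p\in O(D')$ for one of them, say $D'$. Since $O(D')\subseteq O(D)$, the query $p$ is still prime in $O(D')$. Repeating the split leaves a single fact. ∎

### Proof of Lemma 7

We first choose $k$. Suppose that the nulls of an instance, other than the parameters $s,s'$, have a binary tree decomposition of height less than $n$ with bags of size at most $k$. Then instructions on $\{0,1\}^{<n}$ can produce the instance. Assign the elements of each bag to distinct registers, letting an element keep its register from parent to child. Print each fact at a bag containing its nonparameter nulls, and print nothing at unused nodes. The cells $u10^{n-|u|-1}$ are distinct for distinct $u$, so a configuration can store any such family of instructions.

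A query $p\in F_n$ with $m$ variables has a binary tree decomposition with bags of size at most $k_0+1$ and height at most $2m$. Since $2m<(m+2)^d\le n$, the instance $p^+$ can be printed whenever $k\ge k_0+1$.

Apart from its parameters, $E_n$ consists of $n$ undirected paths of length $2n$ between $y$ and $z$. Keep $y$ and $z$ in every bag. First halve the set of paths repeatedly. Then halve each path repeatedly, keeping the endpoints and the midpoint of the current segment. This gives bags of size at most five and height $O(\log n)$. The height is less than $n$ for all but finitely many $n$, and for the exceptions we use a single bag. Thus one constant $k$ works for all the required instances.

The machine $M$ computes $n$ from the length of its tape and branches universally into four tasks.

1. It universally chooses the field $B$ in every cell, enters a state of kind mask, and accepts.
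2. It writes instructions for $E_n(s,s')$, enters a state of kind print, and accepts.
3. It universally chooses a BCQ $p$ over $\mathbf c$ of treewidth at most $k_0$ whose number $m$ of variables satisfies $(m+2)^d\le n$, accepting if there is none. It guesses existentially whether $p\in O(\{\alpha\})$, and then branches universally. One branch verifies the guess with the appropriate alternating machine. The other prints $p^+$ if the guess was positive, and accepts.
4. It enters a state of kind next and accepts.

All other states are plain. By the choice of $d$, verification takes space at most $2^n$. Constructing the queries, decompositions and instructions takes work space polynomial in $n$. So a fixed number of tracks over a fixed alphabet suffices on $2^n$ cells for every $n\ge1$. All computations halt.

Guessing correctly in Task 3 gives an $n$-run. In any $n$-run every guess is correct, since its verification accepts. Properties 1–3 follow. ∎
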